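# THE SHARP SAMPLE SIZE OF PATHWISE COORDINATE OPTIMIZATION FOR SPARSE LEARNING

Claude

*Autonomous unpublished manuscript*

Existing guarantees for pathwise coordinate optimization with a nonconvex regularizer require at least as many samples as the Lasso does. We show that the method succeeds with fewer, and we determine how many it needs. For Gaussian designs with unknown, well conditioned covariance, the computed MCP path follows its population counterpart as long as $n$ exceeds an explicit function of the regularization parameter. This holds for every signal and every coordinate selection rule. For isotropic designs it yields a formula for the sample size in terms of the sorted coefficients. With $s$ Gaussian coefficients the formula is about one fifth of the $\ell_1$ threshold $2s\log(d/s)$. With rapidly decaying coefficients, and a degrees of freedom correction of the loss, it is $(1+o(1))s$. Above this sample size, the path finds the oracle estimator under the sharp minimum signal condition. Below it, we prove that every algorithm that explores the variables through a small active set fails, whatever its objective, selection rule or running time.

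**1. Introduction.** When the number of variables $d$ is much larger than the sample size $n$, regression relies on sparsity. Consider the model $y=X\theta^*+w$, with design $X\in\mathbb R^{n\times d}$ and independent noise $w\sim N(0,\sigma^2I_n)$, where $\sigma\ge0$. A standard estimator minimizes

$$\mathcal F_{\lambda,\nu}(\theta)=\mathcal L_\nu(\theta)+\sum_{j=1}^d r_\lambda(\theta_j),\qquad \mathcal L_\nu(\theta)=\frac1{2\nu}\|y-X\theta\|_2^2,\tag{1.1}$$

with $\nu=n$. We use the minimax concave penalty (MCP) of Zhang (2010),

$$r_\lambda(x)=\int_0^{|x|}(\lambda-u/\gamma)_+\,du,\qquad 1<\gamma<\infty .$$

The objective is nonconvex. In practice it is minimized one coordinate at a time along a decreasing sequence of $\lambda$, with each stage started from the preceding solution (Friedman et al., 2007; Breheny and Huang, 2011; Mazumder et al., 2011).

Zhao, Liu and Zhang (2018) gave a computational and statistical theory for this framework. Their algorithm, PICASSO, finds the oracle estimator of an $s$-sparse signal with large enough coefficients once $n\ge Cs\log d$. This result and its relatives rest on restricted eigenvalue conditions. Such conditions imply that $\ell_1$ minimization recovers $\theta^*$ from noiseless data. For isotropic Gaussian designs, they therefore fail below the threshold $2s\log(d/s)$ of Donoho and Tanner (2009). The theory explains why a nonconvex path is more accurate where the Lasso already works. It leaves open whether the path works where the Lasso does not, and how many samples it needs.

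We answer both questions. Let $\theta_{(1)}\ge\dots\ge\theta_{(s)}>0$ be the sorted nonzero magnitudes of $\theta^*$. For an isotropic design and noiseless data, the threshold is

$$n^*=\max_{1\le k\le s}\Big\{k+2\log(d/s)\,\frac{\sum_{i\ge k}\theta_{(i)}^2}{\theta_{(k)}^2}\Big\}.\tag{1.2}$$

A coefficient that has already been found costs one observation. The logarithm is paid only for the coefficients still to be found, in proportion to their energy. The warm start makes the algorithm meet the coefficients roughly in order of size, and the concavity of MCP removes each one from the residual before the smaller ones are sought.

Our results have three parts.

(I) For any signal and any well conditioned Gaussian design, the computed path tracks the population path under an explicit sample size condition (Theorem 3.4).

(II) For isotropic designs, $(1+\epsilon)n^*$ samples give exact recovery. With noise, the path attains the oracle property under the sharp minimum signal condition (Theorem 3.5 and Corollary 3.7).

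(III) With $(1-\epsilon)n^*$ samples, every algorithm in a broad class of active set methods fails (Theorem 4.2 and Corollary 4.3).

Section 2 describes the algorithm and Section 3 states its guarantees. Section 4 gives the lower bound, Section 5 evaluates (1.2) on examples, and Section 6 discusses earlier work. Section 7 proves the theorems. The lemmas are proved in the appendix.

**Notations:** We write $\|v\|_\Sigma^2=v^\top\Sigma v$. For an index set $A$, $v_A$ is the subvector, $X_A$ is the column submatrix, and $P_A$ is the orthogonal projection onto the range of $X_A$. Coordinatewise soft thresholding at level $t$ is $\mathcal S_t$. Throughout,

$$\ell=\log(d/n),\qquad m=n/\ell .$$

**2. Pathwise Coordinate Optimization.** We describe the inner loop first and then the outer loop.

2.1. *Inner Loop: Iterates over Coordinates.* Let $\partial r_\lambda(0)=[-\lambda,\lambda]$, and let $\partial r_\lambda(x)=\{\operatorname{sign}(x)(\lambda-|x|/\gamma)_+\}$ for $x\neq0$. The violation of the KKT condition is measured by

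$$\mathcal K_j(\theta)=\min_{\zeta\in\partial r_\lambda(\theta_j)}|\nabla_j\mathcal L_\nu(\theta)+\zeta|,\qquad \mathcal K(\theta)=\max_j\mathcal K_j(\theta).$$

An *inner loop with tolerance $\delta$* is any sequence of single coordinate changes that never increases $\mathcal F_{\lambda,\nu}$ and ends at a point with $\mathcal K(\theta)\le\delta\lambda$. The coordinates may be chosen from the data in any way. This covers cyclic, randomized and greedy selection, with or without active sets and strong rules.

For counting updates we use the *one-sided rule*. It picks any $j$ with $\mathcal K_j(\theta)>\delta\lambda$ and minimizes exactly over $\theta_j$, except that it stops at zero if the sign of $\theta_j$ would flip.

2.2. *Outer Loop: Iterates over Regularization Parameters.* Let $\lambda_K=\eta^K\lambda_0$ for $K=0,\dots,N$, and set $\widehat\theta^{\{0\}}=0$. Stage $K$ runs an inner loop on $\mathcal F_{\lambda_K,\nu_K}$ from $\widehat\theta^{\{K-1\}}$ with tolerance $\delta_K$, and returns $\widehat\theta^{\{K\}}$. The *standard path* takes $\nu_K=n$. The *corrected path* takes the residual degrees of freedom,

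$$\nu_K=\max\big\{1,\ n-\#\{j:|\widehat\theta^{\{K-1\}}_j|>\lambda_K\}\big\}.$$

**Remark 2.1.** The correction is needed only when the model size is comparable to $n$. It amounts to running the standard solver with parameters $(\lambda_K\nu_K/n,\ \gamma n/\nu_K)$.

**3. Computational and Statistical Theory.**

3.1. *Computational Theory.* Fix a margin $\epsilon\in(0,1)$ and an accuracy $\beta\in(0,1)$. Our first assumption concerns the population design.

**Assumption 3.1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma_{jj}\le1$ and $\rho_-I\preceq\Sigma\preceq\rho_+I$ with $\rho_->0$. Moreover, $\gamma>1/\rho_-$.

The vector $\theta^*\in\mathbb R^d$ is deterministic and need not be sparse. Define the *population path* and its prediction risk by

$$\bar\theta^\lambda=\operatorname*{argmin}_\theta\ \tfrac12\|\theta-\theta^*\|_\Sigma^2+\sum_jr_\lambda(\theta_j),\qquad \tau_\lambda^2=\sigma^2+\|\bar\theta^\lambda-\theta^*\|_\Sigma^2 .$$

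This objective is strongly convex with modulus $\rho_--1/\gamma$, so the minimizer is unique. The second assumption is the sample size condition.

**Assumption 3.2.** For every $\lambda\ge\lambda_N$,

$$n_\lambda:=\|\bar\theta^\lambda\|_0+2\ell\,\tau_\lambda^2/\lambda^2\le(1-\epsilon)n .$$

In this section, $c$ and $C$ are small and large positive constants that depend only on $(\epsilon,\beta,\gamma,\rho_-,\rho_+)$.

**Assumption 3.3.** We have $C\log d\le n\le d/C$. The grid is deterministic, with $\lambda_0\ge\|\Sigma\theta^*\|_\infty$ and $1-c\le\eta<1$. The tolerances satisfy $\delta_K\le c/\sqrt\ell$.

Any crude upper bound can serve as $\lambda_0$, because zero is stationary while $\lambda_K\ge\|X^\top y\|_\infty/n$.

We compare the algorithm with an oracle that knows $\bar\theta^\lambda$. Let $\check\theta^\lambda$ agree with $\bar\theta^\lambda$ outside the set $\{j:|\bar\theta^\lambda_j|\ge\gamma\lambda\}$ of unshrunk coordinates, and minimize $\|y-X\theta\|_2$ over the coordinates in that set.

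**Theorem 3.4.** [Main Theorem] Suppose Assumptions 3.1–3.3 hold. With probability at least $1-CNe^{-cn}$, every run of the corrected path has the following properties.

(I) For all $K\le N$, $\ \|\widehat\theta^{\{K\}}-\check\theta^{\lambda_K}\|_2^2\le\beta\lambda_K^2m$.

(II) Under the one-sided rule, the path takes at most $Cm\sum_K\delta_K^{-2}$ updates. This is $O(nN)$ for $\delta_K=c/\sqrt\ell$.

The same holds for the standard path if $\|\bar\theta^{\lambda_K}\|_0\le cn$ for all $K$.

When the second term of $n_\lambda$ is of order $n$, we have $\lambda^2m\asymp\tau_\lambda^2$. Part (I) then says that the squared distance to the oracle is an arbitrarily small fraction of the risk. No restricted eigenvalue condition of order $s$ is imposed on $X$, and none need hold.

3.2. *Statistical Theory.* Now let $\theta^*$ have $1\le s<n$ nonzero entries. Let $\widehat\theta^{\rm o}$ be the least squares estimator on its support.

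**Theorem 3.5** (Support Recovery). In the setting of Theorem 3.4, suppose that $\delta_N\le c/\sqrt s$ and

$$\lambda_N\ge(1+\epsilon)\sigma\sqrt{\frac{2\log d}{n-s}},\qquad \theta_{(s)}\ge(1+\epsilon)\Big(\gamma\lambda_N+\sigma\sqrt{\frac{2\log s}{\rho_-(n-s)}}\Big).$$

Then, with probability at least $1-CNe^{-cn}-Cd^{-c}$,

$$\operatorname{supp}(\widehat\theta^{\{N\}})=\operatorname{supp}(\theta^*),\qquad\|\widehat\theta^{\{N\}}-\widehat\theta^{\rm o}\|_2\le C\delta_N\lambda_N\sqrt s.\tag{3.1}$$

Suppose in addition that each stage uses the one-sided rule with tolerance $c/\sqrt\ell$, and that the last stage then halves its tolerance repeatedly until it reaches $\delta_N$. Then the whole path takes at most $Cn(N+\log(1/\delta_N))$ updates.

To make Assumption 3.2 explicit, define

$$k_\lambda=\#\{j:|\theta_j^*|>\lambda\},\qquad t_\lambda^2=\sigma^2+\sum_{j:|\theta_j^*|\le\lambda}(\theta_j^*)^2,\qquad n^0_\lambda=k_\lambda+2\ell\,t_\lambda^2/\lambda^2.\tag{3.2}$$

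**Lemma 3.6.** Under Assumption 3.1 and for $\ell\ge1$, we have $n_\lambda\le k_{\gamma\lambda}+C\ell\,t_{\gamma\lambda}^2/(\gamma\lambda)^2$. If $\Sigma=I$, then $n_\lambda\le\gamma^2(1+\frac1{2\ell})\,n^0_{\gamma\lambda}$.

For $k\le s$, let $m_k=(\sigma^2+\sum_{i\ge k}\theta_{(i)}^2)/\theta_{(k)}^2$.

**Corollary 3.7** (Sample Size). Suppose Assumptions 3.1 and 3.3 hold and $\delta_N\le c/\sqrt s$. Let $\lambda_N$ lie between $1+\epsilon/8$ and $1+\epsilon/4$ times $\sigma\sqrt{2\log d/(n-s)}$. If $\sigma=0$, take instead any $0<\lambda_N\le\theta_{(s)}/(2\gamma)$. Then the corrected path satisfies the conclusions of Theorem 3.5 in each of the following cases.

(I) $\Sigma=I$, $\gamma=1+\epsilon/4$, and

$$\max_{k\le s}\{k+2\ell m_k\}\le(1-\epsilon)n,\qquad\theta_{(s)}\ge(1+\epsilon)\sigma\frac{\sqrt{2\log d}+\sqrt{2\log s}}{\sqrt{n-s}} .$$

If $s\le cn$, the standard path satisfies them too.

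(II) $\Sigma$ is general, $\ s+C\ell\max_km_k\le(1-\epsilon)n$, and $\theta_{(s)}\ge C\sigma\sqrt{\log d/n}$.

The factor $\sqrt{2\log d}+\sqrt{2\log s}$ is sharp even in the Gaussian sequence model (Butucea et al., 2018). The quantities $s$, $\sigma$ and $\theta_{(s)}$ only locate the point of the path at which (3.1) holds. The updates do not use them.

**4. Lower Bound for Active Set Algorithms.** Exhaustive search recovers an $s$-sparse vector from $s+1$ noiseless observations. A lower bound at $n^*$ must therefore restrict the algorithm. Our restriction is the feature that makes active set methods scalable: inactive variables are judged one at a time.

**Definition 4.1.** An *active set algorithm with budget $M$* sees $y$ and proceeds in finitely many rounds. In each round it chooses a measurable score $f_j:\mathbb R^n\to[0,\infty)$ for every unopened column $j$. The scores may depend on everything seen so far and on private randomness. If every $f_j(X_j)$ is zero, the algorithm is told so. Otherwise a column of largest score, with ties broken by index, is *opened*: its index and entries are revealed. The algorithm stops after at most $M$ openings and returns an estimate supported on the opened columns.

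There is no limit on computation. The class contains coordinate optimization with any regularizer that is singular at zero, orthogonal matching pursuit, forward-backward selection, single swap search, LARS, and iterative thresholding with or without an Onsager term. For these methods, $M$ counts the variables that ever enter the working set.

Let $\Theta_\beta(\theta^\circ)$ be the set of vectors obtained by permuting the entries of $\theta^\circ$ and multiplying each by a factor in $[1-\beta,1+\beta]$. Given $\lambda$, call a coordinate *weak* if it comes from an entry with $0<|\theta_j^\circ|\le\lambda$.

**Theorem 4.2** (Lower Bound). Let $\Sigma=I$. For $\epsilon,\beta\in(0,1)$ there are $c,C>0$ with the following property. Suppose that $C\log d\le n\le d/C$, that $\theta^\circ$ has $s\le n(d/n)^c$ nonzero entries, and that the quantity in (3.2) computed from $\theta^\circ$ satisfies $n_\lambda^0\ge(1+\epsilon)n$.

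Then for every active set algorithm with budget $M\le n(d/n)^c$, there is $\theta^*\in\Theta_\beta(\theta^\circ)$ for which the algorithm opens at most $s(n/d)^{2c}$ weak coordinates, with probability at least $1-(n/d)^c-2e^{-cn}$.

The algorithm may know $\theta^\circ$ and $\sigma$. Thus the function $n_\lambda^0$ governs both the success of the MCP path and the failure of its competitors. The noiseless case gives the simplest statement.

**Corollary 4.3** (Sharp Threshold). Let $\Sigma=I$, $\sigma=0$ and $d\to\infty$. Let $\theta^\circ$ be $s$-sparse, where $s/\log d\to\infty$, $s\le d^{1-a}$ for a fixed $a>0$, and $\log(\theta^\circ_{(1)}/\theta^\circ_{(s)})\le d^{o(1)}$. Compute $n^*$ from $\theta^\circ$ by (1.2). For every $\epsilon\in(0,1)$ and all small enough fixed $\beta>0$:

(I) If $n=\lceil(1+\epsilon)n^*\rceil$, the corrected path with suitable parameters is an active set algorithm with budget $sd^{o(1)}$. It recovers the support of each $\theta^*\in\Theta_\beta(\theta^\circ)$ with probability $1-o(1)$.

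(II) If $n=\lfloor(1-\epsilon)n^*\rfloor$, every active set algorithm with budget $sd^{o(1)}$ fails to recover the support of some $\theta^*\in\Theta_\beta(\theta^\circ)$ with probability $1-o(1)$.

**5. Examples.** Let $\sigma=0$, $s\to\infty$ and $d/s\to\infty$. If the nonzero magnitudes are the quantiles of a fixed positive variable $V$, then

$$n^*\sim2s\log(d/s)\,\sup_{\lambda>0}\lambda^{-2}\,\mathbb E\big[V^2\mathbb 1_{\{V\le\lambda\}}\big].$$

In this case $s=o(n^*)$, so the unmodified standard path attains the threshold as $\gamma\downarrow1$.

| Nonzero magnitudes | Pathwise MCP | $\ell_1$ minimization |
|---|---|---|
| Equal | $2s\log(d/s)$ | $2s\log(d/s)$ |
| Uniform on $[0,1]$ | $\frac23s\log(d/s)$ | $2s\log(d/s)$ |
| Absolute Gaussian | $\approx0.43\,s\log(d/s)$ | $2s\log(d/s)$ |
| $\theta_{(k)}=R^{-k/s}$ | $\le s+(2+s/\log R)\log(d/s)$ | $2s\log(d/s)$ |

The last row follows from $m_k\le(1-R^{-2/s})^{-1}\le1+s/(2\log R)$. For $s\gg\log d$, it is at most $(2+o(1))s$ when $R=d$. It is $(1+o(1))s$ when $R$ grows faster than every power of $d$. By Corollary 3.7(II), the latter sample size also suffices for correlated designs.

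**6. Discussions and Future Work.** We compare our results with four lines of work.

Nonconvex regularization under restricted eigenvalue conditions is studied by Zhang (2010), Wang et al. (2014), Loh and Wainwright (2015), Zhao, Liu and Zhang (2018), and Feng and Zhang (2019). These results cover deterministic designs, but need $n\gtrsim s\log(d/s)$ in our setting. Our induction passes from a warm start to a sublevel set and then to a new warm start. We take this scheme from Xiao and Zhang (2013), Wang et al. (2014), and Zhao, Liu and Zhang (2018). The difference is the center of the analysis. They expand around $\theta^*$, and every nonzero coefficient then contributes $\lambda^2$ to the error. We expand around $\check\theta^\lambda$, where only the coefficients that are still shrunk contribute bias.

Greedy methods are known to benefit from decaying coefficients. The ratios $m_k$ appear in Fletcher et al. (2012), for a sequential detector that is given a ranking of the variables by power. The same successive cancellation idea underlies power allocation in superposition codes (Joseph and Barron, 2014). Wen et al. (2020) give signal dependent sufficient conditions for orthogonal matching pursuit. Our results need no ranking, have the sharp factor $2\log(d/s)$, and come with a converse.

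Message passing can cross the $\ell_1$ phase transition (Donoho et al., 2013), as can reweighted $\ell_1$ minimization (Khajehnejad et al., 2015). Sakata and Obuchi (2019) predict a similar gain for MCP by replica and message passing calculations. The closest result is that of Takeuchi (2024). He obtains a distribution dependent threshold for the constant in $n\asymp s\log(d/s)$, for Bayesian message passing with isotropic design and coefficients drawn from a known law. Our results concern coordinate optimization and use no prior. They cover arbitrary signals, unknown covariance and the range $n\ll s\log(d/s)$.

For equal magnitudes, Gamarnik and Zadik (2022) and Bandeira et al. (2022) give evidence of a computational barrier at order $s\log(d/s)$. Theorem 4.2 treats every profile of magnitudes, in a different model of computation. Its change of measure is in the spirit of query lower bounds such as Simchowitz et al. (2018).

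Several questions remain open. Our constant is shown to be optimal only for $\Sigma=I$, and the lower bound does not cover all polynomial time algorithms. The proofs use Gaussian rows and a bounded spectrum, which excludes equicorrelated designs. Finally, the errors decay only as powers of $1/\ell$, so the limiting constants may be approached slowly.

**7. Proof of Main Results.** In Sections 7.1, 7.2 and the appendix, $c$ and $C$ depend only on $(\epsilon,\gamma,\rho_-,\rho_+)$. We may assume that $\beta$ is small in terms of these constants. We then fix $\omega>0$ small in terms of $\beta$, and take $\ell$ and $n/\log d$ large in terms of $\omega$. The constants in Section 3 are chosen last. "With high probability" means with probability at least $1-Ce^{-c_\omega n}$. We set $\kappa=\epsilon/8$.

7.1. *Proof of Theorem 3.4.*

PROOF. Fix $\lambda\ge\lambda_N$ and drop it from the notation. Define

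$$b=\theta^*-\bar\theta,\quad p=\Sigma b,\quad S=\{j:|\bar\theta_j|\ge\gamma\lambda\},\quad J=\operatorname{supp}(\bar\theta)\cup\{j:|p_j|>\kappa\lambda\}.$$

Primes denote the same objects at a second level $\lambda'$. Optimality of $\bar\theta$ and Assumption 3.2 give

$$p_j\in\partial r_\lambda(\bar\theta_j),\qquad p_S=0,\qquad\tau^2+\|b\|_2^2+\|p\|_2^2\le C\lambda^2m.\tag{7.1}$$

Call $\nu\le n$ *admissible* if $|\nu-(n-|J|)|\le\omega n$.

We need four lemmas. The first says that all but $O(m)$ coordinates of $J$ lie deep in the flat part of the penalty.

**Lemma 7.1.** For $B\ge1$, at most $CB^2m$ indices $j\in J$ have $|\bar\theta_j|\le B\lambda$. In particular, $|J\setminus S|\le Cm$ and $|J|\le(1-\epsilon/2)n$. For $\lambda\le\lambda'\le2\lambda$,

$$\|\bar\theta'-\bar\theta\|_2\le C(\lambda'-\lambda)\sqrt m,\qquad|(J\cup J')\setminus(S\cap S')|\le Cm .$$

The second lemma gives enough curvature to overcome the concavity outside those coordinates.

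**Lemma 7.2.** There are constants $c_1,C_1>0$ such that the following holds with high probability. For all $A\subseteq J$ with $|J\setminus A|\le\omega n$, all admissible $\nu$ and all $v\in\mathbb R^d$,

$$\frac{\|v_{A^c}\|_2^2}\gamma+2c_1\|v\|_2^2-\frac{C_1}m\|v_{J^c}\|_1^2\ \le\ \frac{\|Xv\|_2^2}\nu\ \le\ C_1\|v\|_2^2+\frac{C_1}m\|v_{J^c}\|_1^2 .$$

The third lemma says that the oracle is almost stationary. The factor $2\ell$ in Assumption 3.2 enters here.

**Lemma 7.3.** With high probability, $\|\check\theta-\bar\theta\|_2\le C\lambda\sqrt m$, and for every admissible $\nu$ there is a vector $\zeta$ such that

$$\zeta_j\in\partial r_\lambda(\check\theta_j),\qquad\|\zeta_{J^c}\|_\infty\le(1-\kappa)\lambda,\qquad\|e\|_2\le C\omega\lambda\sqrt m,\tag{7.2}$$

where $e=\nabla\mathcal L_\nu(\check\theta)+\zeta$. For each fixed $\lambda'\in[\lambda,2\lambda]$, with high probability, $\|\check\theta'-\check\theta\|_2\le C(\lambda'-\lambda+\omega\lambda)\sqrt m$.

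These facts produce a basin around the oracle. Note that $\check\theta_{J^c}=0$. Put $c_2=\kappa/(2C_1)$ and

$$\mathcal B=\{\theta:\|\theta_{J^c}\|_1\le c_2\lambda m\},\qquad D(\theta)=\|\theta-\check\theta\|_2^2+\lambda\|\theta_{J^c}\|_1 .$$

**Lemma 7.4.** On the events of Lemmas 7.2 and 7.3, let $\nu$ be admissible, let $\zeta$ satisfy (7.2), and write $\mathcal F=\mathcal F_{\lambda,\nu}$. For all $\theta\in\mathcal B$,

$$cD(\theta)-C\|e\|_2^2\le\mathcal F(\theta)-\mathcal F(\check\theta)\le C\big(D(\theta)+\lambda\sqrt{mD(\theta)}\big).\tag{7.3}$$

If also $\mathcal K(\theta)\le c\lambda$, then

$$D(\theta)\le C\|e\|_2^2+C|J|\,\mathcal K(\theta)^2.\tag{7.4}$$

We work on the intersection of these events over all grid levels and consecutive pairs of levels. We also require

$$1/\gamma+c\le\|X_j\|_2^2/n\le2\quad\text{for all }j.\tag{7.5}$$

This holds with high probability, since $\rho_-\le\Sigma_{jj}\le1$ and $n/\log d$ is large. None of these events depends on the selection rule.

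We prove by induction that $D(\widehat\theta^{\{K\}})\le\beta\lambda_K^2m$, with $D$ taken at level $\lambda_K$. This gives (I). For $K=0$ we have $\bar\theta=\check\theta=0$, so the claim holds. For the inductive step, let $\lambda=\lambda_K$, $\lambda'=\lambda_{K-1}$ and $\theta^0=\widehat\theta^{\{K-1\}}$.

[Warm Start] Put $\vartheta=\sqrt\beta+(1-\eta)+\omega$. The induction hypothesis and Lemma 7.3 give $\|\theta^0-\check\theta\|_2\le C\vartheta\lambda\sqrt m$. By Lemma 7.1,

$$\|\theta^0_{J^c}\|_1\le\|\theta^0_{(J')^c}\|_1+|J'\setminus J|^{1/2}\|\theta^0-\check\theta\|_2\le C\vartheta\lambda m .$$

Hence $D(\theta^0)\le C\vartheta\lambda^2m$, and $\theta^0$ lies in the interior of $\mathcal B$ when $\vartheta$ is small.

We also have $\|\theta^0-\bar\theta\|_2^2\le C\lambda^2m$. By Lemma 7.1 with $B=2$, the set $\{j:|\theta_j^0|>\lambda\}$ differs from $J$ in at most $Cm\le\omega n$ indices. The corrected $\nu_K$ is therefore admissible. The standard choice $\nu_K=n$ is admissible if $\|\bar\theta\|_0\le\omega n/2$.

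[Confinement] By (7.3),

$$\mathcal F(\theta^0)-\mathcal F(\check\theta)\le C\sqrt\vartheta\,\lambda^2m .$$

On the boundary of $\mathcal B$, the same difference is at least $(cc_2-C\omega^2)\lambda^2m$, which is larger when $\vartheta$ is small.

By (7.5) and $\nu\le n$, the function $\mathcal F$ is strongly convex along each coordinate line. Thus $\mathcal F\le\mathcal F(\theta^0)$ on the whole polygonal line through the iterates. This line cannot meet the boundary of $\mathcal B$, so every iterate lies in $\mathcal B$.

[Contraction] Applying (7.4) to the output of the stage gives

$$D(\widehat\theta^{\{K\}})\le C(\omega^2m+\delta_K^2n)\lambda^2\le\beta\lambda^2m ,$$

because $\omega^2$ and $\delta_K^2\ell$ are small in terms of $\beta$. This completes the induction.

[Number of Updates] Consider a one-sided update that ends at a nonzero value. On the segment traversed, the derivative of $\mathcal F$ is $C$-Lipschitz. It vanishes at the end and has magnitude more than $\delta_K\lambda$ at the start. The step thus has length at least $c\delta_K\lambda$, and strong convexity gives a decrease of at least $c\delta_K^2\lambda^2$.

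By (7.3), the total decrease within a stage is at most $C\lambda^2m$. A stage therefore has at most $Cm/\delta_K^2$ such updates. Every other update sets a nonzero coordinate to zero, and can be charged to the preceding update of that coordinate. This proves (II). □

7.2. *Proof of Theorem 3.5 and Corollary 3.7.*

PROOF. Let $\lambda=\lambda_N$. Since $\theta_{(s)}\ge\gamma\lambda$, the vector $\theta^*$ is stationary for the population objective. Hence $\bar\theta=\theta^*$, $S=J=\operatorname{supp}(\theta^*)$ and $\check\theta=\widehat\theta^{\rm o}$.

[Exact Stationarity] We claim that, outside an event of probability $Ce^{-c_\omega n}+Cd^{-c}$,

$$\min_{j\in S}|\widehat\theta^{\rm o}_j|\ge\gamma\lambda,\qquad\|\nabla\mathcal L_\nu(\widehat\theta^{\rm o})\|_\infty\le(1-\kappa)\lambda\quad\text{for all admissible }\nu .\tag{7.6}$$

This is immediate if $\sigma=0$, so let $\sigma>0$.

Given $X_S$, the error $\widehat\theta^{\rm o}_j-\theta_j^*$ is centered Gaussian. Its variance is distributed as $\sigma^2(\Sigma_{SS}^{-1})_{jj}/\chi^2_{n-s+1}$. With high probability all these variances are at most $\bar\sigma^2=(1+\epsilon)^2\sigma^2/(\rho_-(n-s))$. Our hypotheses give

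$$\theta_{(s)}-\gamma\lambda\ge\bar\sigma\big(\sqrt{2\log s}+c\sqrt{\log d}\big).$$

A union bound proves the first claim.

The gradient vanishes on $S$. Given $(X_S,w)$, each of its other entries is centered Gaussian, with standard deviation at most $\|(I-P_S)w\|_2/\nu$. With high probability this is at most $(1+C\omega)\sigma/\sqrt{n-s}$. With probability $1-Cd^{-c}$, no entry exceeds $(1+\epsilon/4)\sqrt{2\log d}$ times this bound. Since $(1+\epsilon/4)/(1+\epsilon)\le1-3\kappa$, the second claim follows.

[Recovery] By (7.6), we may take $\zeta=-\nabla\mathcal L_\nu(\widehat\theta^{\rm o})$ and $e=0$ in Lemma 7.4. Then (7.4) gives $D(\widehat\theta^{\{N\}})\le Cs\delta_N^2\lambda^2$, which implies the error bound in (3.1).

Let $v=\widehat\theta^{\{N\}}-\widehat\theta^{\rm o}$. When $\delta_N\sqrt s$ is small, Lemma 7.2 and (7.5) give

$$\|v\|_\infty\le\kappa\lambda/3,\qquad\|X^\top Xv\|_\infty/\nu\le\kappa\lambda/3 .$$

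The coordinates in $S$ are therefore nonzero. A nonzero coordinate outside $S$ would have $\mathcal K_j\ge\kappa\lambda/3>\delta_N\lambda$. This proves (3.1).

[Number of Updates] The penalty is maximal at $\widehat\theta^{\rm o}_j$ for $j\in S$. Together with (7.6) and Lemma 7.2, this gives $0\le\mathcal F(\theta)-\mathcal F(\widehat\theta^{\rm o})\le CD(\theta)$ on $\mathcal B$. Once tolerance $\delta$ is reached, the remaining decrease is thus at most $Cs\delta^2\lambda^2$. Reaching $\delta/2$ then takes at most $Cs$ updates that end at a nonzero value. The other updates are charged as before.

[Corollary 3.7] Suppose first that $\gamma\lambda\ge\theta_{(s)}$. Then $k_{\gamma\lambda}=k-1$ and $t_{\gamma\lambda}^2/(\gamma\lambda)^2\le m_k$ for some $k\le s$. Lemma 3.6 gives $n_\lambda\le(1-\epsilon/4)n$ in both cases of the corollary.

Suppose next that $\lambda\ge\lambda_N$ and $\gamma\lambda<\theta_{(s)}$. Then $\bar\theta^\lambda=\theta^*$. Since $n-s\ge\epsilon n$,

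$$n_\lambda\le s+(n-s)(1+\epsilon/8)^{-2}\le(1-\epsilon^2/9)n .$$

Finally, $(1+\epsilon^2/9)(1+\epsilon/4)^2\le1+\epsilon$. All hypotheses of Theorem 3.5 therefore hold with $\epsilon^2/9$ in place of $\epsilon$. □

7.3. *Proof of Theorem 4.2.*

PROOF. In this proof $c',C'$ and $L$ depend only on $\epsilon$, and $c$ is chosen at the end. Let $A=\{j:|\theta_j^\circ|>\lambda\}$, $k=|A|$ and $t=t_\lambda$.

We randomize the signal in two ways. We add $\lambda\sqrt{L/\ell}\,Z_j$ to each entry $j\in A$, where the $Z_j$ are independent standard Gaussians. We also present the columns to the algorithm in a uniformly random order. Below, columns carry their original labels.

[Effective Noise] Given $X_A$, the vector $\tilde y=y-X_A\theta_A^\circ$ has law $N(0,\Gamma)$, where

$$\Gamma=t^2I+(L\lambda^2/\ell)X_AX_A^\top .$$

We claim that for large $L$, with probability at least $1-2e^{-c'n}$,

$$\lambda^2\operatorname{tr}(\Gamma^{-1})\le2\ell(1-\epsilon/4),\qquad\Gamma\succeq c'\lambda^2m\,I.\tag{7.7}$$

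If $k\ge(1+\epsilon/2)n$, then $X_AX_A^\top\succeq c'nI$ by fact (G2) of the appendix, and (7.7) follows.

Otherwise, $2\ell t^2/\lambda^2\ge(1+\epsilon)n-k\ge\epsilon n/2$, which gives the second bound. Put $k'=\min\{k,\lfloor(1-\epsilon/4)n\rfloor\}$. For either value of the minimum, $2\ell t^2/\lambda^2\ge(1+\epsilon/2)(n-k')$. By (G2) applied to $k'$ columns, $X_AX_A^\top$ has $k'$ eigenvalues of size at least $c'n$. Hence

$$\lambda^2\operatorname{tr}(\Gamma^{-1})\le\frac{2\ell}{1+\epsilon/2}+\frac{C'\ell}L,$$

and (7.7) follows. We condition on an $X_A$ satisfying (7.7), and on the private randomness of the algorithm.

[Deleting Unopened Columns] Let $q=\lfloor se^{-2c\ell}\rfloor+1$. For a set $T$ of $q$ weak coordinates, define the *$T$-run* by replacing the scores of all weak columns outside $T$ by zero. Let $E_T$ be the event that the $T$-run opens all of $T$.

Suppose that the true run opens at least $q$ weak columns, and let $T$ consist of the first $q$. Until the last of these is opened, no other weak column wins a round. The true run and the $T$-run agree up to that time, so $E_T$ occurs. It therefore suffices to bound $\sum_T\mathbb P(E_T)$.

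[Change of Measure] Fix $T$. The $T$-run depends only on $\tilde y$, $X_T$, the $d-s$ null columns, and the order. Let $\mathbb Q$ be the law under which these four objects are independent, with unchanged marginals.

Under $\mathbb Q$, the columns in $T$ and the null columns are independent and identically distributed. Condition on $\tilde y$, on the positions of the nonnull columns outside $T$, and on the contents of the remaining $d-s+q$ positions. The $T$-run is then determined, while $T$ occupies a uniformly random $q$-subset of those positions. Thus

$$\mathbb Q(E_T)\le\binom Mq\Big/\binom{d-s+q}q\le\Big(\frac M{d-s}\Big)^q\le e^{-(1-\epsilon/20)\ell q}.\tag{7.8}$$

Under $\mathbb P$, the vector $\tilde y$ depends on $X_T$ only through $X_T\theta_T^\circ/\|\theta_T^\circ\|_2$. In an eigenbasis of $\Gamma$, with eigenvalues $\Gamma_i$, these two vectors form $n$ independent Gaussian pairs. Their squared correlations are

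$$\varrho_i^2=\|\theta_T^\circ\|_2^2/\Gamma_i\le q\lambda^2/\Gamma_i .$$

Set $\alpha=\epsilon/16$. Since $q\le ne^{-c\ell}+1$, (7.7) gives $\varrho_i^2\le\alpha/2$ when $\ell$ and $n/\log d$ are large. A Gaussian integral, and the bound $-\log(1-x)\le(1+\alpha)x$ for $0\le x\le\alpha/2$, give

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^{1+\alpha}=\prod_{i=1}^n(1-\varrho_i^2)^{-\alpha/2}(1-\alpha^2\varrho_i^2)^{-1/2}\le\exp\Big\{\frac{\alpha(1+\alpha)^2}2q\lambda^2\operatorname{tr}(\Gamma^{-1})\Big\}.$$

By (7.7), this is at most $e^{\alpha(1-\epsilon/10)\ell q}$. Hölder's inequality and (7.8) now give

$$\mathbb P(E_T)\le e^{-c_3\ell q},\qquad c_3=\frac{\alpha\epsilon}{20(1+\alpha)} .$$

[Union Bound] There are at most $(es/q)^q\le e^{(1+2c\ell)q}$ sets $T$. Let $H$ be the event that $|Z_j|\le\beta\sqrt{\ell/L}$ for all $j\in A$. It is independent of $X_A$, and on $H$ the signal lies in $\Theta_\beta(\theta^\circ)$.

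Take $c\le\min\{c',c_3/4,\beta^2/(8L)\}$. For large $\ell$,

$$\mathbb P(H)\ge\exp\big(-4se^{-\beta^2\ell/(2L)}\big)\ge e^{-q}.$$

Given $H$, the algorithm therefore opens $q$ weak columns with probability at most

$$e^{(2+2c\ell-c_3\ell)q}\le e^{-c\ell}.$$

We add the failure probability of (7.7). The resulting bound holds on average over a distribution on $\Theta_\beta(\theta^\circ)$, and hence for some member of that set. □

7.4. *Proof of Corollary 4.3.*

PROOF. We have $s\le n^*\le s+2s\log d$. In both parts, it follows that $\ell\sim\log(d/s)$, $n/\log d\to\infty$, and $d/n\ge d^{a/2}$ for large $d$.

[Result (I)] On $\Theta_\beta(\theta^\circ)$, each $m_k$ changes by a factor of at most $((1+\beta)/(1-\beta))^2$. Corollary 3.7(I) thus applies with margin $\epsilon/4$. Take $\lambda_0=2\theta_{(1)}^\circ$, a fixed $\eta$, and stop at the first $\lambda_N\le\theta_{(s)}^\circ/8$. Then $N\le d^{o(1)}$, and the failure probability tends to zero.

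Run the one-sided rule as in Theorem 3.5, with $\delta_N\asymp1/\sqrt s$. Search the unopened columns with the scores

$$f_j(x)=\big(|x^\top(y-X\theta)|/\nu-(1+\delta)\lambda\big)_+,$$

and update each column as soon as it is opened. The number of openings is at most the number of updates, which is $O(n(N+\log s))=sd^{o(1)}$ on the success event. We stop the algorithm if it exceeds this budget.

[Result (II)] For large $d$, we have $\max_\lambda n_\lambda^0\ge(1+\epsilon)n$.

If $s\ge(1+\epsilon/2)n$, take $\lambda=\theta^\circ_{(k)}$ with $k=\lceil(1+\epsilon/4)n\rceil$. Then $n_\lambda^0\ge k$, and at least $s-k\gtrsim s$ coordinates are weak.

Otherwise, take a maximizing $\lambda$. At least $t_\lambda^2/\lambda^2\ge\epsilon n/(4\ell)\gtrsim s/\ell$ coordinates are weak.

In both cases the number of weak coordinates exceeds $s(n/d)^{2c}$. By Theorem 4.2 with margin $\epsilon/4$, some of them remain unopened with probability $1-o(1)$. □

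## APPENDIX A: PROOFS OF THE LEMMAS

We use three standard facts; see Vershynin (2018), and Liaw et al. (2017) for (G3). Here $G$ is an $n'\times d'$ standard Gaussian matrix, $g_0$ is a standard Gaussian vector, and $u\ge0$.

(G1) A $1$-Lipschitz function of $g_0$ is within $u$ of its mean with probability at least $1-2e^{-u^2/2}$.

(G2) With probability at least $1-2e^{-u^2/2}$, all $\min(n',d')$ singular values of $G$ lie between $|\sqrt{n'}-\sqrt{d'}|-u$ and $\sqrt{n'}+\sqrt{d'}+u$.

(G3) There is an absolute constant $C$ such that, for bounded $T\subset\mathbb R^{d'}$, with probability at least $1-2e^{-u^2}$,

$$\sup_{v\in T}\big|\|Gv\|_2-\sqrt{n'}\|v\|_2\big|\le C\Big(\mathbb E\sup_{v\in T}|g_0^\top v|+u\sup_{v\in T}\|v\|_2\Big).$$

For $Z\sim N(0,1)$ with density $\varphi$, we have $\mathbb E(|Z|-t)_+^2\le4\varphi(t)/t^3$. Hence any centered Gaussian vector $g$ with at most $d$ entries, each of variance at most one, satisfies

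$$\mathbb E\|\mathcal S_{\sqrt{2\ell}}(g)\|_2^2\le m.\tag{A.1}$$

### A.1. Proof of Lemma 3.6.

PROOF. Let $\theta^H$ keep the entries of $\theta^*$ that exceed $\gamma\lambda$ in magnitude, and set the others to zero. Then $\Sigma(\theta^H-\theta^*)$ is a subgradient of the population objective at $\theta^H$. Strong convexity gives $\|\bar\theta-\theta^H\|_2\le Ct_{\gamma\lambda}$. Hence $\tau_\lambda$ and $\|\Sigma(\theta^*-\bar\theta)\|_2$ are at most $Ct_{\gamma\lambda}$.

If $\bar\theta_j\neq0$, optimality implies that $|\bar\theta_j|\ge\lambda/2$ or $|(\Sigma(\theta^*-\bar\theta))_j|\ge\lambda/2$. So at most $Ct_{\gamma\lambda}^2/\lambda^2$ such indices lie outside the support of $\theta^H$. This proves the first bound.

If $\Sigma=I$, then $\bar\theta_j=0$ for $|\theta_j^*|\le\lambda$, and $\bar\theta_j=\theta_j^*$ for $|\theta_j^*|>\gamma\lambda$. Otherwise $\bar\theta_j$ lies between $0$ and $\theta_j^*$. Thus $\tau_\lambda\le t_{\gamma\lambda}$ and $\|\bar\theta\|_0\le k_{\gamma\lambda}+t_{\gamma\lambda}^2/\lambda^2$. This proves the second bound. □

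### A.2. Proof of Lemma 7.1.

PROOF. By (7.1), at most $Cm$ indices have $|p_j|>\kappa\lambda$. Every other $j\in J$ has $|\bar\theta_j|\ge\gamma(1-\kappa)\lambda\ge\lambda/2$.

Consider such a $j$ with $|\bar\theta_j|\le B\lambda$, and compare with the level $\lambda'=4B\lambda$. Either $|\bar\theta_j'-\bar\theta_j|\ge\lambda/2$, or $0<|\bar\theta_j'|\le2B\lambda$. In the second case, $|p_j'|\ge2B\lambda$. By (7.1) at both levels,

$$\|\bar\theta'-\bar\theta\|_2^2+\|p'\|_2^2\le CB^2\lambda^2m .$$

Each case thus occurs at most $CB^2m$ times. Taking $B=\gamma$ bounds $|J\setminus S|$. The bound on $|J|$ follows because $|S|\le(1-\epsilon)n$ and $\ell$ is large.

Now let $\lambda\le\lambda'\le2\lambda$. The distance from $p_j$ to $\partial r_{\lambda'}(\bar\theta_j)$ is at most $\lambda'-\lambda$. It is zero unless $0<|\bar\theta_j|<2\gamma\lambda$, which holds for at most $Cm$ indices. The population objective at level $\lambda'$ therefore has a subgradient at $\bar\theta$ of norm at most $C(\lambda'-\lambda)\sqrt m$. Strong convexity gives the bound on $\|\bar\theta'-\bar\theta\|_2$.

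Finally, an index in $J\setminus(S\cap S')$ has $|\bar\theta_j|\le3\gamma\lambda$ or $|\bar\theta_j-\bar\theta_j'|\ge\gamma\lambda$. There are at most $Cm$ of these. The same argument applies to $J'$. □

### A.3. Proof of Lemma 7.2.

PROOF. Fix $A$, and let $a>0$ be a small constant chosen before $\omega$. Define

$$T=\{x\in\mathbb R^{A^c}:\|x\|_2\le1,\ \|x_{J^c}\|_1\le a\sqrt m\}.$$

Let $g\sim N(0,\widetilde\Sigma)$, where $\widetilde\Sigma\preceq\Sigma_{A^cA^c}$. By (A.1),

$$\mathbb E\sup_{x\in T}|g^\top x|\le\mathbb E\|g_{J\setminus A}\|_2+\mathbb E\|\mathcal S_{\sqrt{2\ell}}(g_{J^c})\|_2+a\sqrt{2\ell m}\le2a\sqrt n .$$

Let $W$ have $n'$ independent $N(0,\widetilde\Sigma)$ rows. Apply (G3) to $\widetilde\Sigma^{1/2}T$ and use homogeneity. With probability at least $1-2e^{-a^2n}$, for all $x$,

$$\big|\|Wx\|_2-\sqrt{n'}\|x\|_{\widetilde\Sigma}\big|\le Ca\sqrt n\|x\|_2+C\sqrt\ell\|x_{J^c}\|_1.\tag{A.2}$$

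Given $X_A$, write $(I-P_A)X_{A^c}$ in an orthonormal basis of the range of $I-P_A$. It is such a matrix $W$, with $n'=n-|A|$. Its covariance is the Schur complement of $\Sigma_{AA}$, which is at least $\rho_-I$. Put

$$Y=\|Xv\|_2/\sqrt\nu,\qquad U=\|v_{J^c}\|_1/\sqrt m .$$

For admissible $\nu$, we have $\nu\ge\epsilon n/4$ and $n'/\nu=1+O(\omega)$. Since $\rho_->1/\gamma$, (A.2) with $a$ small gives

$$(1+c)\gamma^{-1/2}\|v_{A^c}\|_2\le Y+CU.\tag{A.3}$$

Applying (A.2) to $X_{A^c}$ itself gives $\|X_{A^c}v_{A^c}\|_2/\sqrt\nu\le C(\|v_{A^c}\|_2+U)$. By (G2), the singular values of $X_A/\sqrt\nu$ lie in $[c,C]$. These two facts give the upper bound of the lemma.

They also give $\|v_A\|_2\le C(Y+\|v_{A^c}\|_2+U)$. Hence $\|v\|_2\le C(Y+U)$ by (A.3). For small $c_1$, we conclude that

$$\gamma^{-1}\|v_{A^c}\|_2^2+2c_1\|v\|_2^2\le(1-c)(Y+CU)^2\le Y^2+C_1U^2 .$$

The failure probability for one $A$ is $Ce^{-cn}$, with $c$ independent of $\omega$. There are at most $(e/\omega)^{\omega n}$ sets $A$, so a union bound applies for small $\omega$. □

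### A.4. Proof of Lemma 7.3.

PROOF. Let $z=Xb+w\sim N(0,\tau^2I_n)$. Since $p_S=0$, this vector is independent of $X_S$. We have

$$\check\theta-\bar\theta=h,\qquad h_S=(X_S^\top X_S)^{-1}X_S^\top z,\qquad h_{S^c}=0 .$$

The residual of $\check\theta$ is $z_\perp=(I-P_S)z$. By (G2) and (7.1), with high probability $\|h\|_2\le C\tau\le C\lambda\sqrt m$. If $\tau=0$, then (7.2) holds with $\zeta=e=0$. We therefore assume $\tau>0$.

[Gradient] Regressing the remaining columns on $(X_S,z)$ gives

$$X_{S^c}=X_S\Sigma_{SS}^{-1}\Sigma_{SS^c}+zp_{S^c}^\top/\tau^2+W .$$

Here $W$ is independent of $(X_S,z)$, and has independent centered Gaussian rows with covariance at most $\Sigma_{S^cS^c}$. Thus $\nabla_S\mathcal L_\nu(\check\theta)=0$, and

$$-\nabla_{S^c}\mathcal L_\nu(\check\theta)=\chi\,p_{S^c}+\varsigma g,\qquad\chi=\frac{\|z_\perp\|_2^2}{\nu\tau^2},\qquad\varsigma=\frac{\|z_\perp\|_2}\nu,$$

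where $g$ has the law of a row of $W$.

The ratio $\|z_\perp\|_2^2/\tau^2$ is chi-square with $n-|S|$ degrees of freedom. With high probability, $|\chi-1|\le C\omega$ for all admissible $\nu$. Assumption 3.2 implies $2\ell\tau^2\le(1-\epsilon)(n-|S|)\lambda^2$. Therefore

$$2\ell\varsigma^2\le(1+C\omega)(1-\epsilon)\lambda^2\le(1-2\kappa)^2\lambda^2.\tag{A.4}$$

[Subgradient] For $j\in S$, let $\zeta_j$ be the element of $\partial r_\lambda(\check\theta_j)$ of least magnitude. For $j\in J\setminus S$, let $\zeta_j=p_j$. For $j\notin J$, let

$$\zeta_j=p_j+\varsigma\big(g_j-\mathcal S_{\sqrt{2\ell}}(g_j)\big).$$

By (A.4), $|\zeta_j|\le(1-\kappa)\lambda$ outside $J$. Moreover,

$$\|e\|_2\le|\chi-1|\,\|p\|_2+\varsigma\|g_{J\setminus S}\|_2+\varsigma\|\mathcal S_{\sqrt{2\ell}}(g_{J^c})\|_2+\|\zeta_S\|_2 .$$

The first term is at most $C\omega\lambda\sqrt m$. By Lemma 7.1 and (A.1), the two norms involving $g$ have means at most $C\sqrt m$. By (G1), they are at most $\omega\sqrt n$ with high probability. Since $\varsigma\le\lambda/\sqrt\ell$, the two middle terms are each at most $\omega\lambda\sqrt m$.

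For $j\in S$, we have $|\zeta_j|\le|h_j|$. If $|\bar\theta_j|>(\gamma+1)\lambda$, we have the stronger bound $|\zeta_j|\le(|h_j|-\lambda)_+$. By Lemma 7.1, this applies to all but $Cm$ indices of $S$. Let $f(h)$ be the Euclidean norm of the vector of these bounds. It is $1$-Lipschitz.

Condition on an $X_S$ satisfying (G2). Then $h$ is centered Gaussian with covariance at most $C\lambda^2I/\ell$. Using $(|x|-\lambda)_+\le x^2/\lambda$, we obtain

$$\mathbb Ef(h)^2\le Cm\lambda^2/\ell+Cn\lambda^2/\ell^2\le C\lambda^2m/\ell .$$

By (G1), $f(h)\le\omega\lambda\sqrt m$ with high probability. This proves (7.2).

[Consecutive Levels] Let $S_0=S\cap S'$. Then

$$X(h-h')=(P_S-P_{S_0})z+P_{S_0}X(b-b')-(P_{S'}-P_{S_0})z' .$$

By Lemma 7.1, the projections in the first and last terms have rank at most $Cm$. They are independent of $z$ and $z'$, respectively. With high probability, these two terms have norm at most $C\omega\lambda\sqrt{mn}$, and the middle term has norm at most $C\sqrt n\|b-b'\|_2$.

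The vector $h-h'$ is supported on $S\cup S'$, which has at most $(1-\epsilon/2)n$ elements. So (G2) gives $\|h-h'\|_2\le C\|X(h-h')\|_2/\sqrt n$. Combining this with the bound on $\|\bar\theta'-\bar\theta\|_2$ in Lemma 7.1 completes the proof. □

### A.5. Proof of Lemma 7.4.

PROOF. Let $v=\theta-\check\theta$, $B=\max\{2\gamma,2/c_1\}$ and $A=\{j:|\check\theta_j|>B\lambda\}\subseteq J$. Since $\|\check\theta-\bar\theta\|_2^2\le C\lambda^2m$, Lemma 7.1 gives $|J\setminus A|\le Cm\le\omega n$. Thus Lemma 7.2 applies to $A$.

Choose $\tilde\zeta_j\in\partial r_\lambda(\theta_j)$ so that $\xi=\nabla\mathcal L_\nu(\theta)+\tilde\zeta$ has $\|\xi\|_\infty=\mathcal K(\theta)$. Put

$$a_j=r_\lambda(\theta_j)-r_\lambda(\check\theta_j)-\zeta_jv_j,\qquad\tilde a_j=(\tilde\zeta_j-\zeta_j)v_j .$$

Then

$$\mathcal F(\theta)-\mathcal F(\check\theta)=e^\top v+\frac{\|Xv\|_2^2}{2\nu}+\sum_ja_j,\qquad\xi^\top v=e^\top v+\frac{\|Xv\|_2^2}\nu+\sum_j\tilde a_j .$$

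We bound both $2a_j$ and $\tilde a_j$ from below in three cases.

* For $j\in J\setminus A$, both are at least $-v_j^2/\gamma$, because $r_\lambda(x)+x^2/(2\gamma)$ is convex.
* For $j\notin J$, we have $\check\theta_j=0$ and $|\zeta_j|\le(1-\kappa)\lambda$. Both are at least $\kappa\lambda|v_j|-v_j^2/\gamma$.
* For $j\in A$, both vanish unless $|\theta_j|<\gamma\lambda$. In that case $|v_j|\ge B\lambda/2$, while $2a_j\ge-\gamma\lambda^2$ and $\tilde a_j\ge-\lambda|v_j|$. Both are therefore at least $-2v_j^2/B\ge-c_1v_j^2$.

On $\mathcal B$, we have $C_1\|v_{J^c}\|_1^2/m\le\kappa\lambda\|v_{J^c}\|_1/2$. Lemma 7.2 now yields

$$\min\{\mathcal F(\theta)-\mathcal F(\check\theta),\ \xi^\top v\}\ge e^\top v+\frac{c_1}2\|v\|_2^2+\frac{\kappa\lambda}4\|v_{J^c}\|_1\ge cD(\theta)-C\|e\|_2^2 .$$

This proves the lower bound in (7.3). It also proves (7.4), because

$$\xi^\top v\le\mathcal K(\theta)\big(|J|^{1/2}\|v\|_2+\|v_{J^c}\|_1\big).$$

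For the upper bound, note that $a_j\le0$ on $A$ and $a_j\le2\lambda|v_j|$ elsewhere. Hence

$$\sum_ja_j\le C\lambda\sqrt m\|v\|_2+2\lambda\|v_{J^c}\|_1 .$$

The upper bound in Lemma 7.2 and (7.2) complete the proof. □
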